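# A Short Proof of the Constant Factor Approximation for Correlation Clustering on Complete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering, every edge of a complete graph is labeled + or −, and we seek a partition of the vertices that disagrees with as few labels as possible. The main theorem of Bansal, Blum and Chawla is that a deterministic polynomial-time algorithm approximates the minimum number of disagreements within a constant factor. We give a short, self-contained proof, with factor 6. The algorithm is a local search whose next move is found by sorting. Its analysis rests on two applications of the triangle inequality for Hamming distance, and needs no triangle counting, linear programming, derandomization or case analysis. The same factor holds for complete graphs with rational labels in [−1, 1] under the linear cost function.

## 1 Introduction

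Imagine that a classifier has marked every pair of your documents as similar (+) or different (−), and that you have made a first attempt at grouping them. The attempt contains some *disagreements*: + pairs that are split up and − pairs that are kept together. A natural repair is to pull a set of documents out of their groups and make it a new group. There are exponentially many sets to try. This paper shows that a useful one can be found by sorting, as long as you have more than six times as many disagreements as necessary.

Specifically, we reprove the main theorem of Bansal, Blum and Chawla [4, Theorem 9]: on complete graphs with ± labels, disagreements can be minimized to within a constant factor, deterministically and in polynomial time. Their constant exceeds 15,000, and ours is 6. We do not treat their separate approximation scheme for maximizing agreements.

To see the idea, observe that a good cluster resembles the positive neighborhood of its best member $p$. So instead of comparing each member's neighborhood with the unknown cluster, we can compare both with the neighborhood of $p$. This never underestimates the cost of the cluster, and at worst triples it. Once $p$ and the size of the cluster are fixed, the estimate is a sum of one number per vertex, which is why sorting suffices.

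**Relation to earlier proofs:** The proof in [4] builds "clean" clusters by removing and adding vertices, compares them with a cleaned-up optimum, and charges mistakes to *erroneous triangles*, those with exactly one − edge. Charikar, Guruswami and Wirth [6] obtained factor 4 by rounding a linear program. The Pivot algorithm of Ailon, Charikar and Newman [2] has a short analysis, but its factor 3 holds in expectation, so it does not by itself give the deterministic theorem. Its deterministic versions first compute a budget for every edge and then select pivots by the averaging argument of van Zuylen and Williamson [11]. The budgets come from an exact or approximate solution of a linear program [11, 8, 1], or from a triangle packing.

The simplest deterministic proof we know is of the last kind. Veldt [12] takes a maximal edge-disjoint packing of erroneous triangles, flips its edges (which improves the constant), and applies the pivoting theorem of [11] to get factor 6. That route constructs a lower bound, charges mistakes to it triangle by triangle, and derandomizes the choice of pivots. Ours needs none of these steps: it has one loop, and the guarantee is the loop's stopping condition summed over the optimal clusters. The gain is in the proof only. Several of the algorithms above are faster, and much better factors are known [9, 3].

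**Relation to local search:** The move we use is due to Cohen-Addad et al. [7]. They showed, by summing over the optimal clusters, that a clustering which no such move improves is a 2-approximation. They find moves by preclustering and sampling. The closest work to ours is that of García-Soriano and Schohn [9], who find nearly optimal moves deterministically. They distinguish three regimes for the cost of the unknown cluster, one of which requires localization and weak regularity. In the low-cost regime they already guess a nearby neighborhood and the cluster size, and then optimize a linear approximation greedily.

The triangle inequality for neighborhoods has also been used for the min-max objective [10, 5]. In particular, the summand of our estimate appears in the analysis of Cao, Roche and Su [5]. Replacing an ideal center by the nearest data point is a standard device in metric clustering. What we add is the observation that this one estimate is within a factor 3 for *every* set and can be optimized *exactly*. This removes the need for preclustering, regimes and regularity.

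## 2 Notation and Definitions

The input is a complete graph on a set $V$ of $n$ vertices, with labels $e(u,v)=e(v,u)\in\{+1,-1\}$. We set $e(v,v)=+1$ and write $N(v)=\{u: e(v,u)=+1\}$, so that $v\in N(v)$. For $X,Y\subseteq V$, let $d(X,Y)=|X\triangle Y|$ be the Hamming distance.

A *mistake* of a clustering $\mathcal A$ is a + edge between two clusters or a − edge inside one. Let $m_{\mathcal A}$ be the number of mistakes, and $m_{\mathcal A}(v)$ the number incident to $v$. If $\mathcal A(v)$ is the cluster containing $v$, then

$$m_{\mathcal A}(v)=d(N(v),\mathcal A(v)),\qquad \sum_{v\in V}m_{\mathcal A}(v)=2m_{\mathcal A}. \tag{1}$$

We write OPT for a clustering with the fewest mistakes. To *carve out* a nonempty set $S$ is to remove its vertices from their clusters and make $S$ a new cluster.

## 3 A Factor 6 Approximation for Minimizing Disagreements

The plan is as follows. We first show (Lemma 1) that the cost of any candidate cluster can be estimated within a factor 3 from a single neighborhood. We then show (Lemma 2) that the best candidate according to this estimate can be found by sorting. Carving out such candidates for as long as they promise an improvement gives the result (Theorem 3).

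**Definition 1** *For a nonempty set $S\subseteq V$, a vertex $p\in V$ and a current clustering $\mathcal A$, let*

$$
\begin{aligned}
\mathrm{cost}(S)&=\sum_{v\in S} d(N(v),S),\\
\mathrm{est}_p(S)&=\sum_{v\in S}\big[\,d(N(v),N(p))+d(N(p),S)\,\big],\\
\mathrm{gain}_p(S)&=\tfrac12\sum_{v\in S}m_{\mathcal A}(v)-\mathrm{est}_p(S).
\end{aligned}
$$

**Lemma 1** *For every nonempty $S$, we have $\mathrm{cost}(S)\le \mathrm{est}_p(S)$ for all $p$, and $\mathrm{est}_p(S)\le 3\,\mathrm{cost}(S)$ for some $p$.*

*Proof:* The first claim is the triangle inequality. For the second, choose $p\in S$ minimizing $d(N(p),S)$. Then every $v\in S$ satisfies

$$d(N(v),N(p))+d(N(p),S)\;\le\; d(N(v),S)+2\,d(N(p),S)\;\le\; 3\,d(N(v),S).\qquad\blacksquare$$

**Lemma 2** *Given $\mathcal A$, a pair $(p,S)$ of maximum gain can be found in time $O(n^3\log n)$.*

*Proof:* Adding a new vertex $v$ to a set changes its distance from $N(p)$ by $-e(p,v)$. Hence $d(N(p),S)=|N(p)|-\sum_{v\in S}e(p,v)$, and for $|S|=s$ we get

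$$\mathrm{gain}_p(S)=\sum_{v\in S}\Big[\tfrac12 m_{\mathcal A}(v)-d(N(v),N(p))-|N(p)|+s\cdot e(p,v)\Big].$$

For fixed $p$ and $s$, the bracket depends only on $v$, so the best $S$ consists of the $s$ vertices with the largest brackets. Tabulate the distances in time $O(n^3)$, and sort once for each of the $n^2$ choices of $(p,s)$. ∎

**Algorithm Sort&Carve:**

1. Let $\mathcal A$ be the clustering into singletons.
2. Find a pair $(p,S)$ of maximum gain. If the gain is positive, carve out $S$ and repeat this step. Otherwise output $\mathcal A$.

**Theorem 3** *On a complete graph with ± labels, Sort&Carve runs in deterministic polynomial time and outputs a clustering $\mathcal A$ with $m_{\mathcal A}\le 6\,m_{\mathrm{OPT}}$.*

*Proof:* Carving out $S$ affects only the edges with an endpoint in $S$. Beforehand, at least $\frac12\sum_{v\in S}m_{\mathcal A}(v)$ of these are mistakes, since the sum counts each mistake at most twice. Afterwards, at most $\mathrm{cost}(S)\le\mathrm{est}_p(S)$ of them are, by (1) and Lemma 1. So each move lowers the integer $m_{\mathcal A}$ by at least $\mathrm{gain}_p(S)>0$. There are therefore at most $\binom n2$ moves, and each takes polynomial time by Lemma 2.

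When the algorithm stops, no gain is positive. By Lemma 1, every nonempty $S$ then satisfies

$$\sum_{v\in S}m_{\mathcal A}(v)\;\le\;2\min_p \mathrm{est}_p(S)\;\le\;6\,\mathrm{cost}(S). \tag{2}$$

Sum (2) over the clusters $S$ of OPT. By (1), the left sides add up to $2m_{\mathcal A}$ and the right sides to $12\,m_{\mathrm{OPT}}$. ∎

## 4 Minimizing disagreements with labels in [−1, 1]

The proof of the main theorem is now complete. It also covers the weighted model of [4, Section 5], in which an edge with label $x\in[-1,1]$ costs $\frac{1-x}{2}$ inside a cluster and $\frac{1+x}{2}$ between clusters. This is the *linear cost function*. The reduction in [4] turns a factor $\rho$ into $2\rho+1$ in this model, whereas our argument applies directly with no loss.

**Theorem 4** *On a complete graph with rational labels in $[-1,1]$ and the linear cost function, a clustering of cost at most 6 times the optimum can be found in deterministic polynomial time.*

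*Proof:* Let $m_{\mathcal A}$ be the total cost and $m_{\mathcal A}(v)$ the cost of the edges at $v$. Keep $e(v,v)=1$, let $N(v)$ be the vector $\big(\frac{1+e(v,u)}{2}\big)_{u\in V}$, and let $|N(v)|$ be the sum of its coordinates. Identify sets with their indicator vectors, and let $d$ be the $\ell_1$ distance. Then (1), Lemma 1 and Lemma 2 (counting arithmetic operations) hold with the same proofs. As in Theorem 3, each move lowers $m_{\mathcal A}$ by at least its gain. It remains to bound the number of moves needed.

Let $z=m_{\mathcal A}-6m_{\mathrm{OPT}}$. Pair each cluster of OPT with the vertex $p$ given by Lemma 1. By (1), the gains of these at most $n$ pairs add up to at least $z$. So while $z>0$, the algorithm makes a move that lowers $z$ by at least $z/n$.

Let $q$ be the least common denominator of the labels. Initially $z<n^2$, and $z$ is always an integer multiple of $\frac1{2q}$. After $\lceil n\ln(2qn^2)\rceil$ moves, or on earlier termination, we have $z<\frac1{2q}$ and hence $z\le0$. We stop there. This number of moves is polynomial in the input length. ∎

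## 5 Open Problems and Concluding Remarks

Inequality (2) holds for all sets, not only for optimal clusters. It says that no group of vertices can reduce the sum of its members' mistake counts by a factor of more than 6 by leaving to form its own cluster.

The factor 6 is the product of a 2, from counting mistakes at their endpoints, and the 3 of Lemma 1. The first is also present in the exponential-time local search of [7]. The second is the price of finding moves by sorting, and [9] shows that it can be brought down to $1+\varepsilon$ with much heavier tools. It would be interesting to know how close to 1 one can get with an estimate as easy to analyze as ours. Another question is whether this search can be made competitive in running time with the pivoting algorithms.
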